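\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bX}{\mathbf X}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{No blow-up at the interpolation threshold: minimum norm ReLU networks in the ridge function model with random design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The double descent curve has a peak where the number $p$ of parameters reaches the sample size $n$. For linear and random feature models this peak is a pole: with noise variance $\sigma^2$, the minimum norm interpolator has squared error at least of order $\sigma^2n/(p-n)$. We prove that the pole is absent for ReLU networks in which all layers are trained. The data follow a ridge function model with Gaussian design in dimension $d$, with $d^{1+\beta}\le n\le d^{2-\beta}$, and the network has any fixed depth. As soon as $p\ge(1+o(1))n$, some network interpolates the data exactly and lies within squared distance $(2n/p+o(1))\sigma^2$ of the regression function. The minimum norm interpolator then has the same norm as at infinite width, up to a constant factor. Its error at a new point is $O(\sigma)$ in probability, with constants that do not depend on $p/n$. For one hidden layer and $p=O(n)$ we prove a matching lower bound. The proof combines a second moment computation over orthonormal frames with a zero-finding argument.
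\end{abstract}

\section{Introduction}

The double descent picture of Belkin et al.\ \cite{belkin} has two parts. The test error peaks when a model is just large enough to interpolate the data, and it decreases as more parameters are added. The usual explanation of the peak is that a barely sufficient model has few interpolators, all of very large norm. For models that are linear in their parameters, this explanation is a theorem. The error of the minimum norm interpolator diverges as $p/n\downarrow1$ in linear regression \cite{hastie}, for random features \cite{mei}, and for every nondegenerate feature map \cite{holz}.

Caron and Chr\'etien \cite{caron} studied the nonlinear ridge function model
\begin{equation}\label{model}
Y_i=f(X_i^\top\theta^*)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
in two steps. They first bounded the distance from the true model to the empirical risk minimisers, using a zero-finding theorem of Neuberger \cite{neuberger}. They then bounded, in probability, the prediction error of the minimum norm interpolator. Their bounds have a denominator $(1-\alpha)\sqrt p-C\sqrt n$. Since their link $f$ is known and invertible, the interpolation equations are still linear in the parameter. They proposed deep networks as the next case to treat.

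We carry out both steps for ReLU networks fitted to data from \eqref{model}, and the answer differs from the linear one. Uniformly over all widths for which $p\ge(1+o(1))n$, we show the following.
\begin{itemize}
\item The squared distance from the regression function to the set of interpolators is at most $(2n/p+o(1))\sigma^2$.
\item The least norm of an interpolator is within a constant factor of its value at infinite width.
\item The prediction error of every minimum norm interpolator is $O(\sigma)$. With one hidden layer and $p=O(n)$, it is of order exactly $\sigma$.
\end{itemize}
As a function of the limiting ratio $p/n\in(1,\infty)$, the error curve is therefore bounded, and so is the norm.

\section{Distance of the true model to the set of interpolating networks}

\subsection{Statistical model}

\begin{assump}\label{a1}
Model \eqref{model} holds with a unit vector $\theta^*\in\R^d$ and a Lipschitz function $f:\R\to\R$. The vectors $X_i$ are independent with law $N(0,I_d)$.
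\end{assump}

\begin{assump}\label{a2}
The errors $\varepsilon_i$ are i.i.d., centred and subGaussian, have variance $\sigma^2>0$, and are independent of the design.
\end{assump}

\begin{assump}\label{a3}
For some $\beta>0$, we have $d^{1+\beta}\le n\le d^{2-\beta}$.
\end{assump}

The link is unknown and need not be monotonic. Put $g^*(x)=f(x^\top\theta^*)$. We fit a ReLU network of depth $D\ge2$ with $m$ neurons in each hidden layer:
\[
g_\vartheta(x)=A_D\big(A_{D-1}\cdots(A_1\tilde x)_+\cdots\big)_+,\qquad \tilde x=(x,1),\qquad\vartheta=(A_1,\dots,A_D)\in\R^p.
\]
All entries are free, so $p=m(d+1)+(D-2)m^2+m$. We call $\vartheta$ an \emph{interpolator} if $g_\vartheta(X_i)=Y_i$ for every $i$. We measure its size by
\[
N(\vartheta)=\prod_{l=1}^D\|A_l\|_F\le\big(\|\vartheta\|_2^2/D\big)^{D/2}.
\]
Rescaling the layers gives equality without changing $g_\vartheta$ or $N(\vartheta)$. Hence an interpolator of least Euclidean norm also minimises $N$.

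If $p<n$, the vectors $(g_\vartheta(X_i))_{i\le n}$ form a Lebesgue null set, being a locally Lipschitz image of $\R^p$. When the noise has a density, there is then almost surely no interpolator.

\medskip
\noindent\textbf{Notation.} The link, the noise law, $\beta$ and $D$ are fixed. ``With high probability'' means with probability tending to one as $d\to\infty$, and all inequalities are for $d$ large enough. The norms $\|\cdot\|_{L^q}$ refer to $X\sim N(0,I_d)$. The matrix $\bX$ has rows $X_i^\top$, and $\bX_I$ consists of the rows in $I$. We write $\|\cdot\|_*$ for the nuclear norm and $\clip$ for the projection onto $[-1,1]$. Finally,
\[
\omega=(\log d)^{-1/3},\qquad K_2=5,\qquad K_D=5\cdot2^{(D-1)/2}\quad(D\ge3).
\]

\subsection{Distance to the interpolators}

The following theorem is proved in Appendix \ref{appA}.

\begin{theo}\label{thm:dist}
Let Assumptions \ref{a1}--\ref{a3} hold, fix $\zeta>0$, and let $p\ge(1+\omega)n$. With high probability there is an interpolator $\vartheta$ such that
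\[
\|g_\vartheta-g^*\|_{L^2}^2\le\Big(\frac{2n}{p}+\zeta\Big)\sigma^2
\qquad\text{and}\qquad
N(\vartheta)\le K_D\,\sigma\sqrt{n/d}.
\]
\end{theo}

\subsection{The case of linear models}

Consider linear regression with a standard Gaussian design matrix $\bX\in\R^{n\times p}$ and $p\ge(1+\omega)n$. The squared distance from the true parameter to the set of interpolators is $\varepsilon^\top(\bX\bX^\top)^{-1}\varepsilon$. This is the error of the ideal interpolator of \cite{muthu}. It has the law of $\|\varepsilon\|_2^2/\chi^2_{p-n+1}$, and so it equals
\[
(1+o(1))\,\sigma^2\frac{n}{p-n}
\]
with high probability. The error at a new point is conditionally Gaussian. It therefore diverges in probability as $p/n\to1$, whichever interpolator is chosen. Holzm\"uller \cite{holz} proved the lower bound $\sigma^2n/(p+1-n)$ on the expected error of ridgeless regression, for any feature map whose feature matrices have full rank almost surely.

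The coefficient $2n/p$ in Theorem \ref{thm:dist} is smaller than $n/(p-n)$ throughout $n<p<2n$. It tends to $2$ at the threshold.

\subsection{Discussion of the results}

Neuberger's method moves from a base point to a zero of the residual. The distance travelled is about the size of the residual divided by the least singular value of the Jacobian. That singular value degenerates as $p/n\downarrow1$, which produces the pole. We let the base point depend on the data, and choose it so that the residual is much smaller than the degeneracy. There are three steps.
\begin{enumerate}
\item A second moment computation finds a network with orthonormal neurons that nearly fits the noise. Its conclusion holds down to $p=(1+o(1))n$, with no loss in the size of the weights.
\item A fixed point argument, which plays the part of Neuberger's theorem, makes the fit exact at all but $d^{1+o(1)}$ points.
\item The remaining points are fitted by $d^{o(1)}$ further neurons. These vanish on the rest of the sample and have negligible weight.
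\end{enumerate}
Second moments over orthonormal frames were used by Montanari and Zhou \cite{mzhou}, for a fixed number of projections. Nonlinear Gaussian systems of equations are studied as a model of interpolation in \cite{msubag}. Combining a weak second moment bound with concentration is an idea of Frieze \cite{frieze}. The fixed point is that of Hartman and Stampacchia \cite{hs}, and the third step uses the dual certificates of Cand\`es and Tao \cite{ct}.

\section{Generalisation of least norm interpolating networks}

\subsection{Main result}

Let $\hat\vartheta$ be any solution of
\begin{equation}\label{minnorm}
\min_{\vartheta\in\R^p}\|\vartheta\|_2\quad\text{subject to}\quad g_\vartheta(X_i)=Y_i,\quad i=1,\dots,n,
\end{equation}
and put $\hat g=g_{\hat\vartheta}$. When interpolators exist, every limit point of global minimisers of least squares with vanishing weight decay solves \eqref{minnorm}.

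\begin{theo}\label{thm:gen}
Let Assumptions \ref{a1}--\ref{a3} hold and fix $\gamma_0>1$. With high probability, for all widths such that $p\ge(1+\omega)n$, problem \eqref{minnorm} has a solution and every solution has the following properties.
\begin{enumerate}
\item[(i)] Its norm satisfies
\[
\frac{\sigma}{6\sqrt D}\sqrt{\frac nd}\le N(\hat\vartheta)\le K_D\,\sigma\sqrt{\frac nd}.
\]
\item[(ii)] For a new point $X_{n+1}$ and all $t\ge2$, conditionally on the sample,
\[
\PP\big(|\hat g(X_{n+1})-f(X_{n+1}^\top\theta^*)|>t\sigma\big)\le C_D\frac{\log^2t}{t^2}.
\]
The constant $C_D$ depends only on the depth.
\item[(iii)] If $D=2$ and $p\le\gamma_0n$, then $\|\hat g-g^*\|_{L^1}\ge c\sigma$. The constant $c>0$ depends only on $\gamma_0$ and the law of $\varepsilon_1/\sigma$.
\end{enumerate}
\end{theo}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\begin{rem}
Integrating (ii) gives $\|\hat g-g^*\|_{L^q}\le C_{D,q}\sigma$ for $1\le q<2$. With one hidden layer, the error is thus of order $\sigma$ on the whole range $(1+\omega)n\le p\le\gamma_0n$. In the terminology of \cite{mallinar}, overfitting is tempered, uniformly down to the threshold. For $q=2$ our proof gives only $\|\hat g-g^*\|_{L^2}^2\le C_D\sigma^2\log^3d$.
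\end{rem}

\subsection{Comparison with previous results}

The analyses in \cite{hastie,mei,holz,mzhong} concern models that are linear in the trained parameters. So do the recent results for general norms in \cite{barzilai,kur}. For networks of finite width, Singh et al.\ \cite{singh} use influence functions and assumptions on the Hessian at the trained solution to obtain a lower bound on the risk that diverges at the threshold. Theorem \ref{thm:gen} shows that, in our setting, the norm and the typical prediction error of the minimum norm solution do not diverge as the limiting ratio $p/n$ decreases to one.

A cusp of finite height was found by Erba et al.\ \cite{erba} for wide quadratic networks. That problem reduces to a convex one, and its threshold is set by a positivity constraint. Gradient flow for quadratic networks of extensive width is studied in \cite{martin}. Problem \eqref{minnorm} is nonconvex, and we treat it at the parameter count itself.

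Theorem \ref{thm:dist} also bears on a question in memorisation: can a network have few neurons and small weights at once? Bubeck et al.\ \cite{bubeck} interpolate exactly with $4\lceil n/d\rceil$ ReLU neurons, but with weights that are polynomially too large. They obtain the optimal weight, up to logarithms, for approximate fitting only, using logarithmically more neurons. Madden and Thrampoulidis \cite{madden} interpolate with about $2n$ parameters for smooth activations, with no bound on the weights. Those results allow more general designs and sample sizes than ours. In our range, Proposition \ref{prop} gives exact interpolation with weights of optimal order and $(1+o(1))n$ parameters.

\section{Conclusion and perspectives}

In the ridge function model, ReLU networks with barely enough parameters to interpolate can already do so with weights of optimal order, and with prediction error of the order of the noise.

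Several questions remain. We do not treat the window $n\le p<(1+\omega)n$, or sample sizes of order $d^2$ and beyond. We do not know whether the mean squared error of $\hat g$ is $O(\sigma^2)$. Finally, the proof gives no efficient algorithm. It would be interesting to know whether gradient methods can find these interpolators, or whether they have a pole for computational reasons.

\appendix

\section{Proof of Theorem \ref{thm:dist}}\label{appA}

The classical facts (C1)--(C6) used below are stated in Appendix \ref{appC}.

\subsection{Interpolation of fixed labels}

A \emph{shallow network} is a sum $g(x)=\sum_ja_j(w_j^\top x+b_j)_+$. Its \emph{total weight} is
\[
V(g)=\sum_j|a_j|\big(\|w_j\|_2^2+b_j^2\big)^{1/2}.
\]
Set
\[
\kappa=\sqrt{1-2/\pi},\qquad r=e^{-\sqrt{\log d}},\qquad\eta=r^2,\qquad L=d\,r^{-3/4},\qquad S=\lfloor d/\log^2d\rfloor .
\]
Every fixed positive power of $1/r$ is $d^{o(1)}$ and exceeds every fixed power of $\log d$.

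\begin{prop}\label{prop}
Let Assumption \ref{a3} hold and fix $\gamma_0>1$. Let $k\le2\gamma_0n/d$ be an even integer such that
\[
\gamma:=k(d-2k-1)/n\ge1+\omega/2 .
\]
Let $y\in\R^n$ be deterministic, with $\|y\|_2^2\le\gamma n/2$ and $\|y\|_\infty\le(\log d)^{1/3}$. The following holds with high probability, uniformly in $y$. For every $y'$ with $\|y'-y\|_2\le\eta\sqrt n$, there is a shallow network $g$ with at most $k+d^{o(1)}$ neurons such that
\[
g(X_i)=y_i'\ \text{ for all }i,\qquad V(g)\le(2/\kappa+o(1))\sqrt k,\qquad\|g\|_{L^2}\le1+o(1).
\]
\end{prop}

In the proof, constants may depend on $\beta$ and $\gamma_0$. Note that $n\le kd\le Cn$ and $d^\beta\le k\le Cd^{1-\beta}$. A \emph{frame} is a matrix $W\in\R^{k\times d}$ with orthonormal rows, and $dW$ is the uniform probability on frames. Let $\phi(u)=(|u|-\sqrt{2/\pi})/\kappa$ and
\[
F(u)=\frac1{\kappa\sqrt k}\sum_{j=1}^k(-1)^j|u_j|=\frac1{\sqrt k}\sum_{j=1}^k(-1)^j\phi(u_j),\qquad u\in\R^k .
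\]
The function $F$ is $1/\kappa$-Lipschitz. For every frame, $F(WX)$ has mean $0$ and variance $1$.

\subsection{A technical lemma}

\begin{lem}\label{clt}
Let $W_1,W_2$ be frames. Put $F_a=F(W_aX)$, $Q=W_1W_2^\top$ and $q=\|Q\|_F^2/k$. Then $|\E F_1F_2|\le q$. Let $(G_1,G_2)$ be a centred Gaussian vector with the same covariance as $(F_1,F_2)$. For every smooth $H$ with bounded derivatives,
\[
|\E H(F_1,F_2)-\E H(G_1,G_2)|\le Ck^{-1/6}\max_{a,b}\|\partial_{ab}H\|_\infty .
\]
\end{lem}

\begin{proof}
The Hermite expansion of $\phi$ starts at degree two. Hence $|\E\phi(G)\phi(G')|\le(\E GG')^2$ for jointly Gaussian standard variables $G,G'$. Summing over pairs of rows gives the first claim.

For the second claim we use the interpolation method of \cite[Chapter 6]{np}. Let
\[
h(u)=e^{u^2/2}\int_u^\infty\phi(v)e^{-v^2/2}\,dv,
\]
so that $\phi(u)=uh(u)-h'(u)$. The function $h$ is odd. For $u\ge0$ it equals $\kappa^{-1}(1-\sqrt{2/\pi}\,M(u))$, where $M$ is Mills' ratio. Thus $h$ and $h'$ are bounded. Gaussian integration by parts gives, for smooth $\Psi$ with bounded derivatives,
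\[
\E F_a\Psi(F_1,F_2)=\sum_b\E\,T_{ab}\,\partial_b\Psi(F_1,F_2),\qquad T_{ab}=\frac1k\,h(W_aX)^\top B_{ab}\,\phi'(W_bX).
\]
Here $h$ and $\phi'$ act coordinatewise, and $B_{ab}$ has entries $(-1)^{j+l}(W_aW_b^\top)_{jl}$. In particular $\|B_{ab}\|_\op\le1$ and $\E T_{ab}=\E F_aF_b$.

Replace $\phi'(u)=\sign(u)/\kappa$ by $\clip(u/s)/\kappa$, with $s\le1$. This changes $T_{ab}$ by at most $C\sqrt s$ in $L^2$, and the result is $C/(s\sqrt k)$-Lipschitz in $X$. With $s=k^{-1/3}$, the Poincar\'e inequality gives $\|T_{ab}-\E T_{ab}\|_{L^2}\le Ck^{-1/6}$.

Take $G=(G_1,G_2)$ independent of $X$ and put $\xi_t=\sqrt t\,(F_1,F_2)+\sqrt{1-t}\,G$. Then
\[
\frac d{dt}\E H(\xi_t)=\frac12\sum_{a,b}\E\,(T_{ab}-\E T_{ab})\,\partial_{ab}H(\xi_t).
\]
Integrating over $(0,1)$ finishes the proof.
\end{proof}

\subsection{The second moment}

Let $\varphi_\eta$ be the density of $N(0,\eta^2)$, and let $U\sim N(0,I_k)$. Define
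\[
\psi_i(s)=\frac{\varphi_\eta(s-y_i)}{\E\varphi_\eta(F(U)-y_i)},\qquad\mathcal Z=\int\prod_{i=1}^n\psi_i(F(WX_i))\,dW .
\]

\begin{lem}\label{second}
We have $\|\psi_i\|_\infty\le d$ for all $i$, and $\E\mathcal Z^2\le\exp(nd^{-c})$ for some $c>0$.
\end{lem}

\begin{proof}
Put $v=1+\eta^2$. With a standard Gaussian in place of $F(U)$, the denominator of $\psi_i$ would be $(2\pi v)^{-1/2}e^{-y_i^2/(2v)}$, which is $d^{-o(1)}$. The first two derivatives of $\varphi_\eta$ are bounded by $d^{o(1)}$, as is $\varphi_\eta$ itself. By Lemma \ref{clt}, the true denominator differs by a factor $1+O(k^{-1/7})$. The first claim follows.

Fix two frames with $q<1$, and put $\varrho=\E F_1F_2/v$, so that $|\varrho|\le q$. The formula for the bivariate normal density gives
\[
\frac{\E\varphi_\eta(G_1-y_i)\varphi_\eta(G_2-y_i)}{(\E\varphi_\eta(G_1-y_i))^2}
=\frac1{\sqrt{1-\varrho^2}}\exp\Big(\frac{y_i^2\varrho}{v(1+\varrho)}\Big)
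\le\frac1{\sqrt{1-q^2}}\exp\Big(\frac{y_i^2q}{1+q}\Big).
\]
The last expression is at least $1$. By Lemma \ref{clt}, it therefore bounds $\E\psi_i(F_1)\psi_i(F_2)$ up to a factor $1+Ck^{-1/7}$. Since $\|y\|_2^2\le\gamma n/2$,
\[
\prod_{i=1}^n\E\psi_i(F_1)\psi_i(F_2)\le e^{Cnk^{-1/7}}(1-q^2)^{-n/2}\exp\Big(\frac{\gamma nq}{2(1+q)}\Big)\le e^{Cnk^{-1/7}}(1-q)^{-\gamma n/2}.
\]
The second inequality uses $\gamma q/(1+q)\le\log(1+q)-(\gamma-1)\log(1-q)$. By the inequality of arithmetic and geometric means,
\[
(1-q)^{-\gamma n/2}\le\det(I-Q^\top Q)^{-s},\qquad s=\frac{\gamma n}{2k}=\frac{d-2k-1}2 .
\]

Now let $W_2$ be uniform. The determinant is the product, over $j$, of the squared distance from the $j$th row of $W_2$ to the span of its preceding rows and the rows of $W_1$. These factors are independent, with laws $\mathrm{Beta}(a_j,k/2)$, where $a_j=(d-k-j+1)/2\ge s+1$. The moment of order $-s$ of the $j$th factor is
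\[
\frac{\mathrm B(a_j-s,k/2)}{\mathrm B(a_j,k/2)}\le\frac1{\mathrm B(a_j,k/2)}\le d^{k/2}.
\]
Hence $\log\E\mathcal Z^2\le Cnk^{-1/7}+k^2\log d$. To conclude, recall that $k\ge d^\beta$ and $k^2\le Cnd^{-\beta}$.
\end{proof}

\subsection{Key lemma}

We need a near-solution around which the equations can be solved. For a frame $W$, let
\[
\mathcal K=\{\Delta\in\R^{k\times d}:\Delta W^\top=0,\ \|\Delta\|_\op\le r\},\qquad g_\Delta(x)=F((W+\Delta)x)-\mu(\Delta),
\]
where $\mu(\Delta)=\E F((W+\Delta)X)$. The rows of $W+\Delta$ have norms in $[1,\sqrt{1+r^2}]$, so
\begin{equation}\label{mu}
|\mu(\Delta)|\le Cr^2\sqrt k .
\end{equation}
Define the linear map $J:\R^{k\times d}\to\R^n$ and the remainder $R$ by
\[
J_i(\Delta)=\nabla F(WX_i)^\top\Delta X_i,\qquad g_\Delta(X_i)=F(WX_i)+J_i(\Delta)+R_i(\Delta),
\]
with the convention $\sign0=1$. Let
\[
\mathcal A=\{\alpha\in\R^n:\|\alpha\|_2=1,\ \|\alpha\|_\infty\le L^{-1/2}\}.
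\]
We say that $W$ is \emph{good for} $\bX$ if
\begin{enumerate}
\item[(G1)] $|F(WX_i)-y_i|\le\eta\log d$ for all $i$;
\item[(G2)] $\max_{\Delta\in\mathcal K}\langle\alpha,J(\Delta)\rangle\ge r^{11/10}\sqrt n$ for all $\alpha\in\mathcal A$;
\item[(G3)] $\max_{\Delta\in\mathcal K}\langle\alpha,R(\Delta)\rangle\le r^{10/9}\sqrt n$ for all $\alpha\in\mathcal A$.
\end{enumerate}
Let $\PP_W$ be the law of $\bX$ that has density $\prod_i\psi_i(F(WX_i))$ with respect to the standard Gaussian law.

\begin{lem}\label{key}
For every frame $W$, we have $\PP_W(W\text{ is good for }\bX)=1-o(1)$.
\end{lem}

\begin{proof}
By rotation, we may take $W=[I_k\ 0]$. Write $X_i=(U_i,Z_i)\in\R^k\times\R^{d-k}$, and identify $\Delta\in\mathcal K$ with its last $d-k$ columns. Let $s_i=((-1)^j\sign U_{ij})_{j\le k}$. The density of $\PP_W$ depends only on the numbers $|U_{ij}|$. So under $\PP_W$ the $s_i$ are uniform on $\{\pm1\}^k$, the $Z_i$ are standard Gaussian, and all these vectors are independent.

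\medskip\noindent\emph{Control of the residual.} If $|s-y_i|>\eta\log d$, then $\psi_i(s)\le d\,e^{-(\log d)^2/2}$. A union bound gives (G1).

\medskip\noindent\emph{Control of the linear term.} Put $M(\alpha)=\sum_i\alpha_is_iZ_i^\top$ and $\delta=r^{1/10}$. The maximum in (G2) equals $r\|M(\alpha)\|_*/(\kappa\sqrt k)$. It is thus enough to show that
\begin{equation}\label{nuc}
\|M(\alpha)\|_*\ge\delta k\sqrt d\qquad\text{for all }\alpha\in\mathcal A .
\end{equation}
Apply (C2) to the vectors $(s_i\otimes Z_i)1_{\{\|Z_i\|_2^2\le2d\}}$, and to the vectors $(s_{ij}s_{il})_{j<l}$. With high probability, for all $b\in\R^n$,
\begin{align}
\|M(b)\|_*\le\sqrt k\,\|M(b)\|_F&\le Ck\sqrt{d\log d}\,\|b\|_2,\label{up1}\\
\Big\|\sum_ib_i(s_is_i^\top-I)\Big\|_F^2&\le12n\|b\|_2^2 .\label{up2}
\end{align}

Condition on signs that satisfy \eqref{up2}, and fix $\alpha\in\mathcal A$. The columns of $M(\alpha)$ are independent centred Gaussian vectors with covariance $\Sigma=\sum_i\alpha_i^2s_is_i^\top$. By \eqref{up2}, $\|\Sigma-I\|_F^2\le12n/L$. So at most $48n/L\le48kr^{3/4}$ eigenvalues of $\Sigma$ are below $1/2$. Let $k'$ be the number of the other eigenvalues. There is a $k'\times k$ matrix $P$, with $\|P\|_\op\le\sqrt2$, such that $PM(\alpha)$ is a standard Gaussian matrix. Its number of entries is
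\[
k'(d-k)\ge(1-48r^{3/4})\gamma n\ge\max\{(1+\omega/4)n,\ kd/2\}.
\]
The nuclear norm ball of radius $3\delta k\sqrt d$ has Gaussian width at most $6\delta kd$. By (C4), the conditional probability that $\|M(\alpha)\|_*\le2\delta k\sqrt d$ is at most $(C\delta)^{(1+\omega/4)n}$.

Take a net of $\mathcal A$, contained in $\mathcal A$, of mesh $c\delta/\sqrt{\log d}$ and with at most $(C\sqrt{\log d}/\delta)^n$ points. The union bound over the net is at most $(C\sqrt{\log d}\,\delta^{\omega/4})^n$. This tends to zero, because $\delta^{\omega/4}=\exp(-(\log d)^{1/6}/40)$. Now \eqref{up1} gives \eqref{nuc}.

\medskip\noindent\emph{Control of the remainder.} We first work under the standard Gaussian law. Put $b=r^{3/4}$. We claim that, for fixed $\Delta\in\mathcal K$,
\begin{equation}\label{mgf}
\log\E e^{tR_1(\Delta)}\le Ct^2r^2b\qquad\text{whenever }|t|\le\sqrt k/b .
\end{equation}
Let $h=\Delta Z_1$, which is independent of $U_1$. Let
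\[
\chi(u,z)=|u+z|-|u|-z\sign u,\qquad\nu(z)=\E\chi(G,z),\qquad G\sim N(0,1).
\]
Then $0\le\chi(u,z)\le2|z|1_{\{|u|\le|z|\}}$ and $|\nu'(z)|\le|z|$. We have $\kappa\sqrt k\,R_1(\Delta)=T_1+T_2$, where
\[
T_1=\sum_j(-1)^j\big(\chi(U_{1j},h_j)-\nu(h_j)\big),\qquad T_2=\sum_j(-1)^j\big(\nu(h_j)-\E\nu(h_j)\big).
\]
Put $\lambda=2t/(\kappa\sqrt k)$, so that $|\lambda|\le4/b$. By the Cauchy--Schwarz inequality, it suffices to bound $\E e^{\lambda T_1}$ and $\E e^{\lambda T_2}$.

If $|z|\le2b$, then $|\lambda\chi(G,z)|\le16$, and therefore
\[
\log\E e^{\pm\lambda(\chi(G,z)-\nu(z))}\le C\lambda^2\E\chi(G,z)^2\le C\lambda^2bz^2 .
\]
If $|z|>2b$, Hoeffding's lemma bounds the left side by $\lambda^2z^2/2\le2\lambda^2(|z|-b)_+^2$. Conditioning on $h$, we obtain
\begin{equation}\label{convex}
\E e^{\lambda T_1}\le\E\exp\Big(C\lambda^2\sum_j\big[bh_j^2+(|h_j|-b)_+^2\big]\Big).
\end{equation}
The gradient of $T_2$ in $Z_1$ has squared norm at most $r^2\|h\|_2^2\le b\|h\|_2^2$. By (C1), the right side of \eqref{convex} also bounds $\E e^{\lambda T_2}$.

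That right side is the mean of a convex function of $h$, and $h$ has covariance at most $r^2I$. By Jensen's inequality it is at most $(\E e^x)^k$, where
\[
x=C\lambda^2r^2\big[bG^2+(|G|-r^{-1/4})_+^2\big].
\]
Since $\lambda^2r^2\le16\sqrt r$, we have $x\le G^2/4$. We also have $x\le C\lambda^2r^2b\,(G^2+|G|^5)$. Hence $\E e^x\le1+\E xe^x\le1+C\lambda^2r^2b$, which proves \eqref{mgf}.

Let $\Theta=\sqrt{kL}/b=\sqrt{kd}\,r^{-9/8}$. For $\alpha\in\mathcal A$ we can apply \eqref{mgf} with $t=\Theta\alpha_i$. This gives $\E e^{\Theta\langle\alpha,R(\Delta)\rangle}\le\exp(Ckd\sqrt r)\le e^n$. By Markov's inequality,
\[
\PP\big(\langle\alpha,R(\Delta)\rangle>\tfrac12r^{10/9}\sqrt n\big)\le\exp\big(n-\tfrac12nr^{-1/72}\big).
\]
Passing to $\PP_W$ multiplies this bound by at most $d^n$. A Euclidean $d^{-4}$-net of $\mathcal A\times\mathcal K$ needs at most $e^{Cn\log d}$ points. Since $r^{-1/72}\gg\log d$, the union bound over the net tends to zero. Finally, with high probability $\max_i\|Z_i\|_2^2\le2d$, and then $\langle\alpha,R(\Delta)\rangle$ is $d^3$-Lipschitz on $\mathcal A\times\mathcal K$. This gives (G3).
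\end{proof}

\subsection{Exact fit at almost all points}

\begin{lem}\label{fixed}
With high probability there is a frame $W$ with the following property. Let $\|y'-y\|_2\le\eta\sqrt n$, and put $\rho(\Delta)=(g_\Delta(X_i)-y_i')_{i\le n}$. Then $\|\rho(0)\|_2\le C\eta\sqrt n\log d$, and for some $\Delta\in\mathcal K$ the vector $\rho(\Delta)$ has at most $L$ nonzero coordinates.
\end{lem}

\begin{proof}
Let $\mathcal Z'\le\mathcal Z$ be the integral that defines $\mathcal Z$, restricted to good frames. Lemma \ref{key} gives $\E\mathcal Z'\ge1/2$. By Lemma \ref{second},
\[
\PP(\mathcal Z'>0)\ge\frac{(\E\mathcal Z')^2}{\E\mathcal Z^2}\ge\frac14\exp(-nd^{-c}).
\]
Since $\eta^2\gg d^{-c}$, the enlargement inequality in (C1) applies. With high probability, there is a matrix $\bX'$ that has a good frame $W$ and satisfies $\|\bX-\bX'\|_F\le\eta\sqrt n$.

Let $J$ and $R$ be computed at $\bX'$. Each $g_\Delta$ is $2/\kappa$-Lipschitz. Together with (G1), this gives
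\[
\|\rho(\Delta)-J(\Delta)-R(\Delta)\|_2\le C\eta\sqrt n\log d\qquad\text{for all }\Delta\in\mathcal K .
\]
The case $\Delta=0$ is the first claim.

For $s>0$, let $a(\Delta)=\clip(\rho(\Delta)/s)\in[-1,1]^n$. Let $\Pi$ be the Euclidean projection onto $\mathcal K$. By Brouwer's theorem, the continuous map $\Delta\mapsto\Pi(\Delta-J^*a(\Delta))$ has a fixed point $\Delta_s\in\mathcal K$. Put $a=a(\Delta_s)$. The characterisation of the projection and the symmetry of $\mathcal K$ give
\[
\langle a,J(\Delta_s)\rangle=\min_{\Delta\in\mathcal K}\langle a,J(\Delta)\rangle=-\max_{\Delta\in\mathcal K}\langle a,J(\Delta)\rangle .
\]
Suppose that $\|a\|_2^2\ge L$. Then $\alpha=a/\|a\|_2$ belongs to $\mathcal A$, and its coordinates have the same signs as those of $\rho(\Delta_s)$. By (G2) and (G3),
\[
0\le\langle\alpha,\rho(\Delta_s)\rangle\le\sqrt n\,\big(-r^{11/10}+r^{10/9}+Cr^2\log d\big)<0,
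\]
a contradiction. So fewer than $L$ coordinates of $\rho(\Delta_s)$ have modulus at least $s$. Any limit point of $\Delta_s$ as $s\downarrow0$ has the required property.
\end{proof}

\subsection{The remaining points}

\begin{lem}\label{caps}
Suppose that $\|d^{-1}\bX_T\bX_T^\top-I\|_\op\le1/20$ whenever $|T|\le3S$. Let $v\in\R^n$ have at most $S$ nonzero coordinates, and put $b=\|v\|_2/\sqrt S$. Then there is a shallow network $g$ with two neurons such that $g(X_i)=v_i$ for all $i$, $V(g)\le3b$, and $\|g\|_{L^2}\le b/d^2$.
\end{lem}

\begin{proof}
Let $I$ be the support of $v$. We first recall the construction of \cite{ct}. Let $z$ be supported in a set $T\supset I$ with $|T|\le2S$. Put $w=\bX_T^\top(\bX_T\bX_T^\top)^{-1}z_T$, so that $\|w\|_2\le2\|z\|_2/\sqrt d$. Let $T'$ index the $S$ coordinates of $\bX w$ outside $T$ that are largest in modulus. Since $\|\bX_{T'}\bX_T^\top\|_\op\le d/20$, we have $\|\bX_{T'}w\|_2\le\|z\|_2/19$. Thus $\bX w=z-z'+e$, where $z'$ is supported in $T'$, the vector $e$ vanishes on $I$, and
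\[
\|z'\|_2\le\|z\|_2/19,\qquad\|e\|_\infty\le\|z\|_2/(19\sqrt S).
\]
Repeat with $z'$ and $I\cup T'$, and sum the geometric series. For every $z$ supported in $I$, we obtain a vector $w$ such that
\[
\bX_Iw=z_I,\qquad\max_{i\notin I}|X_i^\top w|\le\frac{\|z\|_2}{18\sqrt S},\qquad\|w\|_2\le\frac{3\|z\|_2}{\sqrt d}.
\]

Apply this to $z^\pm=b\mathbf 1_I+(\pm v)_+$, whose norms are at most $2b\sqrt S$. The resulting vectors satisfy $\|w^\pm\|_2\le6b/\log d$, and $|X_i^\top w^\pm|\le b/9$ for $i\notin I$. The network
\[
g(x)=(x^\top w^+-b)_+-(x^\top w^--b)_+
\]
takes the required values and has $V(g)\le3b$. The Gaussian tail bound gives $\|g\|_{L^2}\le Cb\,e^{-c\log^2d}$.
\end{proof}

\subsection{End of the proof of Proposition \ref{prop}}

Since $S\log n=o(d)$, the hypothesis of Lemma \ref{caps} holds with high probability, by (C3). Take $W$ and $\Delta$ from Lemma \ref{fixed}.

The identity $|u|=2u_+-u$ writes $g_\Delta$ as a sum of three parts. The first consists of $k$ neurons, of total weight at most $2\sqrt{k(1+r^2)}/\kappa$. The second is a linear function whose gradient has norm at most $2/\kappa$, and the third is the constant $-\mu(\Delta)$. By \eqref{mu}, $g_\Delta$ is therefore a shallow network with $k+3$ neurons and total weight at most $(2/\kappa+o(1))\sqrt k$.

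At an independent Gaussian point, the linear term of $g_\Delta-g_0$ has second moment at most $Cr^2$. By \eqref{mgf}, so does the remainder. Hence $\|g_\Delta\|_{L^2}\le1+Cr$.

Split the support $I$ of $\rho(\Delta)$ into $\ell=\lceil L/S\rceil\le Cr^{-3/4}\log^2d$ blocks of size at most $S$. Then $\|\bX_I\|_\op^2\le2d\ell$. Since $\|\Delta\|_F\le r\sqrt k$,
\[
\|\rho(\Delta)\|_2\le\|\rho(0)\|_2+\kappa^{-1}\|\bX_I\Delta^\top\|_F+\sqrt L\,|\mu(\Delta)|\le Cr\sqrt{kd\ell}.
\]
Cancel the residual on each block by Lemma \ref{caps}. This takes $2\ell=d^{o(1)}$ neurons. The sum of the corresponding numbers $b$ is at most
\[
\sqrt{\ell/S}\,\|\rho(\Delta)\|_2\le Cr^{1/4}(\log d)^3\sqrt k=o(\sqrt k).
\]
So the correction has total weight $o(\sqrt k)$ and $L^2$ norm $o(1)$. \qed

\subsection{End of the proof of Theorem \ref{thm:dist}}

Fix $\gamma_0\ge\max(2,4/\zeta)$ and put $\bar\gamma=\min(p/n,\gamma_0)$. The formula for $p$ and Assumption \ref{a3} give $m\ge(1-O(d^{-\beta}))\bar\gamma n/d$. Let $k$ be the largest even integer not exceeding $(1-d^{-\beta/2})\bar\gamma n/d$. Then $m-k\ge cd^{\beta/2}$. We will apply Proposition \ref{prop} in the space $(\theta^*)^\perp$, of dimension $d-1$, with $\beta/2$ in place of $\beta$. The corresponding $\gamma$ equals $\bar\gamma(1-O(d^{-\beta/2}))$, so it is admissible.

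For a small fixed $\xi>0$, choose a univariate shallow network $f_0$ with $\E(f-f_0)^2(G)\le\xi^2\sigma^2$, where $G\sim N(0,1)$. Its size and weight do not depend on $d$. Set
\[
\tau^2=\frac{2(1+2\xi^2)\sigma^2}\gamma,\qquad y_i'=\frac{Y_i-f_0(X_i^\top\theta^*)}\tau .
\]
The $y_i'$ are i.i.d.\ and uniformly subGaussian. They are independent of the projections of the design on $(\theta^*)^\perp$. With high probability, $\|y'\|_2^2\le\gamma n/2$. Let $y$ be the truncation of $y'$ at $\pm(\log(d-1))^{1/3}$. Then
\[
\E\|y'-y\|_2^2\le Cn\exp\big(-c(\log d)^{2/3}\big)=o(\eta^2n).
\]
Condition on $y'$, and let $g_1$ be the network given by Proposition \ref{prop}. The shallow network $g(x)=f_0(x^\top\theta^*)+\tau g_1(x)$ interpolates the sample and has at most $m$ neurons. Moreover,
\[
\|g-g^*\|_{L^2}\le\xi\sigma+(1+o(1))\tau,\qquad V(g)\le\Big(\frac{2\sqrt2}\kappa+o(1)\Big)\sqrt{1+2\xi^2}\;\sigma\sqrt{\frac nd}.
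\]
We have $2\sqrt2/\kappa<4.7$ and $2/\bar\gamma\le2n/p+\zeta/2$. For small $\xi$, this gives the claimed distance and $V(g)\le5\sigma\sqrt{n/d}$.

Rescale each neuron so that its inner and outer weights have equal norm. For $D=2$ this gives $N(\vartheta)=V(g)$. For $D\ge3$, let the second hidden layer compute $g_+$ and $(-g)_+$. Pass these two values through the other hidden layers unchanged, and output their difference. Then $N(\vartheta)=2^{(D-1)/2}V(g)$. \qed

\section{Proof of Theorem \ref{thm:gen}}\label{appB}

Put $B=K_D\sigma\sqrt{n/d}$. Let $\mathcal G_b$ be the set of functions $g_\vartheta$ of depth $D$ and any width with $N(\vartheta)\le b$. Every $g\in\mathcal G_b$ is $b$-Lipschitz. It also satisfies $\|g\|_{L^2}\le b$, because $\E\|A_1\tilde X\|_2^2=\|A_1\|_F^2$.

\subsection{First part of the proof: the norm}

Apply Theorem \ref{thm:dist} at the smallest admissible width, and pad the network with zeros. At every admissible width, the set of interpolators is then closed and nonempty, and $N(\hat\vartheta)\le B$.

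For the lower bound, condition on $\varepsilon$ and let
\[
\Xi=\sup_{g\in\mathcal G_1}\sum_i\varepsilon_i\big(g(X_i)-\E g(X)\big).
\]
Symmetrisation and (C5), applied to the vectors $|\varepsilon_i|\tilde X_i$, give $\E\Xi\le4\sqrt{D(d+1)}\,\|\varepsilon\|_2$. Also, $\Xi$ is $\|\varepsilon\|_2$-Lipschitz in $\bX$. With high probability, $\|\varepsilon\|_2=(1+o(1))\sigma\sqrt n$ and $|\sum_i\varepsilon_i|=o(\sqrt{nd})$. Gaussian concentration then gives, with high probability,
\[
\sup_{g\in\mathcal G_1}\sum_i\varepsilon_ig(X_i)\le5\sigma\sqrt{Dnd}.
\]
Every interpolator satisfies $\sum_i\varepsilon_ig_\vartheta(X_i)=\sum_i\varepsilon_iY_i=(1+o(1))n\sigma^2$. This proves (i).

\subsection{Second part of the proof: upper bound on the error}

Let $T=\sqrt{n/d}\,\log d$, and let $t_0$ be a large constant depending on $D$. For $t_0\le t\le2T$, consider the functions
\[
h_g(x,y)=\clip\Big(\frac{g(x)-y}{t\sigma}\Big)1_{\{\|\tilde x\|_2\le2\sqrt d\}},\qquad g\in\mathcal G_B .
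\]
If they $c_0$-shatter $v$ points, then $\mathcal G_B$ shatters the corresponding inputs at scale $c_0t\sigma$. By (C5), $vc_0t\sigma/2\le4B\sqrt{Ddv}$, so $v\le C_Dn/t^2$. By (C6), on any $2n$ points these functions have a $1/4$-net in supremum norm, of cardinality at most $\mathcal N=\exp(C_Dn\log^2t/t^2)$.

We now use the classical double sample argument. Let $u\ge8/n$. Suppose that some $h_g$ vanishes on the sample and has $\PP(|h_g|=1)\ge u$. With probability at least $1/2$, an independent sample of size $n$ contains at least $nu/2$ points where $|h_g|=1$. Then, for some element $h'$ of the net on the double sample, the set $\{|h'|\ge1/2\}$ misses the first sample and contains at least $nu/2$ points of the second.

Swap the $i$th points of the two samples independently at random. For a fixed $h'$, the last event has probability at most $2^{-nu/2}$. So the supposed event has probability at most $2\mathcal N2^{-nu/2}$. For $u=C_D'\log^2t/t^2$, with $C_D'$ large, this is at most $2\exp(-d/(4\log^2d))$.

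Take a union bound over dyadic $t$, and note that $\PP(\|\tilde X\|_2>2\sqrt d)\le e^{-cd}$. With high probability, every interpolator $g\in\mathcal G_B$ satisfies
\[
\PP\big(|g(X_{n+1})-Y_{n+1}|>t\sigma\big)\le C_D\frac{\log^2t}{t^2},\qquad2\le t\le T,
\]
where small values of $t$ are covered by increasing $C_D$. Since $\PP(|\varepsilon_{n+1}|>t\sigma)\le t^{-2}$, this gives (ii) for $t\le T$.

The function $g-g^*$ is $2B$-Lipschitz, and its mean has modulus at most $2B$. For $t>T$, Gaussian concentration therefore bounds the probability in (ii) by $2\exp(-c_Dt^2d/n)\le t^{-2}$.

\subsection{Third part of the proof: lower bound on the error}

Let $D=2$ and $p\le\gamma_0n$. Choose $a>0$ so that $\pi_\pm=\PP(\pm\varepsilon_1>4a\sigma)$ are both positive. Constants may now depend on $a$, $\pi_\pm$ and $\gamma_0$. Let $s\in(0,1/2)$ be a small constant, and let
\[
Pg(x)=\E g\big(\sqrt{1-s^2}\,x+sX\big).
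\]
The operator $P$ is a contraction of $L^1$. We show that, with high probability, no interpolator $g$ with $V(g)\le B$ and at most $M=\lceil\gamma_0n/d\rceil$ neurons satisfies
\begin{equation}\label{small}
\|g-g^*\|_{L^1}\le a\sigma e^{-1/s}.
\end{equation}
This proves (iii), because $V(\hat g)\le N(\hat\vartheta)\le B$ by the Cauchy--Schwarz inequality.

\medskip\noindent\emph{Control of $Pg$.} After splitting neurons of large weight into equal copies, we can write
\[
g(x)=\sum_{j=1}^{2M}c_j(\ell_ju_j^\top x+b_j)_+,\qquad\|u_j\|_2=1,\quad\ell_j^2+b_j^2=1,\quad|c_j|\le B/M,\quad\sum_j|c_j|\le B .
\]
In particular $\sum_jc_j^2\le25\sigma^2$. Define a random network $\tilde g$ in two steps. Round $c_j/B$, $\ell_j$ and $b_j$ towards zero to multiples of $d^{-5}$. Then replace the $u_j$ by independent vectors of laws $N(\sqrt{1-s^2}\,u_j,s^2I/d)$.

Let $\mathcal S=\{x:|\|x\|_2-\sqrt d|\le\log d\}$. With high probability, $\mathcal S$ contains every $X_i$. For $x\in\mathcal S$, the mean of $\tilde g(x)$ differs from $Pg(x)$ by at most $B\log d/\sqrt d+o(1)=o(1)$. Also, $\tilde g(x)$ is a $6s\sigma$-Lipschitz function of standard Gaussian variables. So, for small $s$,
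\begin{equation}\label{pert}
\PP_{\tilde g}\big(|\tilde g(x)-Pg(x)|>a\sigma\big)\le2e^{-c/s^2}\le e^{-1/s},\qquad x\in\mathcal S .
\end{equation}

Consider the prior under which the rounded scalars are uniform on their grid and the $u_j$ have law $N(0,I/d)$, all independently. The relative entropy of the parameters of $\tilde g$ with respect to this prior is at most
\[
2Md\log(1/s)+CM\log d\le3\gamma_0n\log(1/s).
\]
Let $E(\tilde g)=\{x\in\mathcal S:|\tilde g(x)-Pg^*(x)|>2a\sigma\}$. Let $e(\tilde g)$ be its Gaussian measure, and $e_n(\tilde g)$ its empirical measure. For a fixed network,
\[
\E\exp\big(ne_n/s-ne^{1/s}e\big)\le1 .
\]
We integrate over the prior and apply Markov's inequality and the variational formula for relative entropy, as in \cite{catoni}. With probability at least $1-e^{-n}$, for all $g$ at once,
\[
s^{-1}\,\E_{\tilde g}\,e_n(\tilde g)\le e^{1/s}\,\E_{\tilde g}\,e(\tilde g)+3\gamma_0\log(1/s)+1 .
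\]
If \eqref{small} holds, then $\PP(|Pg-Pg^*|>a\sigma)\le e^{-1/s}$, and \eqref{pert} gives $\E_{\tilde g}\,e(\tilde g)\le2e^{-1/s}$. Using \eqref{pert} again at the sample points, we obtain
\begin{equation}\label{few}
\#\big\{i:|P(g-g^*)(X_i)|>3a\sigma\big\}\le2n\,\E_{\tilde g}\,e_n(\tilde g)\le Cns\log(1/s).
\end{equation}

\medskip\noindent\emph{Control of $g-Pg$.} Condition on a design with $\|\bX\|_\op\le2\sqrt n$, an event of high probability. For a neuron $\nu(x)=(w^\top x+b)_+$ with $\|w\|_2^2+b^2\le1$, we have $|\nu(x)-P\nu(x)|\le s^2|w^\top x|+s$. So the vector $((\nu-P\nu)(X_i))_{i\le n}$ has norm at most $Cs\sqrt n$. It is also $C\sqrt n$-Lipschitz in $(w,b)\in\R^{d+1}$. By Dudley's inequality \cite{vershynin}, the expected supremum of a Rademacher sum over these vectors and their negatives is at most $Cs\sqrt{nd\log(1/s)}$.

Put
\[
z_i(g)=(I-P)(g-g^*)(X_i),\qquad\xi_i=\pi_+^{-1}1_{\{\varepsilon_i>4a\sigma\}}-\pi_-^{-1}1_{\{\varepsilon_i<-4a\sigma\}} .
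\]
The $\xi_i$ are independent, centred and bounded. We apply symmetrisation and the contraction principle, pass to the convex hull of the neurons, and use the bounded differences inequality. With high probability,
\begin{equation}\label{rough}
\sup_{V(g)\le B}\sum_i\xi_i\clip\Big(\frac{z_i(g)}{a\sigma}\Big)\le\frac{CB}\sigma\,s\sqrt{nd\log(1/s)}+o(n)\le Cns\sqrt{\log(1/s)} .
\end{equation}

\subsection{Final step of the proof}

If $g$ interpolates, then $z_i(g)=\varepsilon_i-P(g-g^*)(X_i)$. Outside the set counted in \eqref{few}, the $i$th term in \eqref{rough} therefore equals $|\xi_i|$. With high probability, $\sum_i|\xi_i|=(2+o(1))n$. Under \eqref{small}, the sum in \eqref{rough} is thus at least $(2-Cs\log(1/s)-o(1))n$. For small $s$ this contradicts \eqref{rough}. \qed

\section{Classical bounds}\label{appC}

Here $G$ is a standard Gaussian vector in $\R^N$, and $C$, $c$, $c_0$ are absolute positive constants.

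\begin{enumerate}
\item[(C1)] \emph{Gaussian inequalities} \cite{ledoux,pisier}. For Lipschitz $\Psi$,
\[
\operatorname{Var}\Psi(G)\le\E\|\nabla\Psi(G)\|_2^2,\qquad\E e^{\Psi(G)-\E\Psi(G)}\le\E e^{\pi^2\|\nabla\Psi(G)\|_2^2/8}.
\]
If $\Psi$ is $1$-Lipschitz, then $\PP(|\Psi(G)-\E\Psi(G)|>t)\le2e^{-t^2/2}$. For a Borel set $A$, we have $\PP(G\in A)\,\PP(\operatorname{dist}(G,A)\ge t)\le e^{-t^2/4}$.

\item[(C2)] \emph{Matrix Chernoff inequality} \cite{tropp}. Let $v_1,\dots,v_n\in\R^N$ be independent, with $\E v_iv_i^\top\preceq I$ and $\|v_i\|_2^2\le K$. For $u\ge6n$, we have $\PP(\|\sum_iv_iv_i^\top\|_\op\ge u)\le N2^{-u/K}$.

\item[(C3)] \emph{Restricted isometry} \cite{vershynin}. Let $\bX\in\R^{n\times d}$ be standard Gaussian, with $n\ge2$ and $s\log n\le cd$. With probability at least $1-2e^{-cd}$, we have $\|d^{-1}\bX_T\bX_T^\top-I\|_\op\le1/20$ for all $|T|\le s$.

\item[(C4)] \emph{Urysohn's inequality} \cite{pisier}. Let $K\subset\R^N$ be a convex body, with Gaussian width $w(K)=\E\sup_{x\in K}\langle G,x\rangle$. Then $\PP(G\in K)\le\operatorname{vol}(K)\le(Cw(K)/N)^N$.

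\item[(C5)] \emph{Rademacher complexity} \cite[Theorem 1]{grs}. Let $z_i$ be fixed vectors and $\epsilon_i$ independent uniform signs. For $D\ge2$, with the supremum over all widths,
\[
\E\sup_{N(\vartheta)\le b}\sum_i\epsilon_i\,A_D\big(A_{D-1}\cdots(A_1z_i)_+\cdots\big)_+\le2b\sqrt D\,\Big(\sum_i\|z_i\|_2^2\Big)^{1/2}.
\]

\item[(C6)] \emph{Covering numbers} \cite[Theorem 4.4]{rv}. A class $\mathcal H$ \emph{$\lambda$-shatters} a set $I$ if there are levels $(l_i)_{i\in I}$ with the following property: for each $I'\subset I$, some $h\in\mathcal H$ has $h(i)\le l_i$ on $I'$ and $h(i)\ge l_i+\lambda$ on $I\setminus I'$. Let $\mathcal H$ consist of functions from a set of $N$ points to $[-1,1]$. Suppose that it $c_0$-shatters no set of more than $v$ points, where $1\le v\le N$. Then $\mathcal H$ has a $1/4$-net in supremum norm of cardinality at most $\exp(Cv\log^2(e^2N/v))$.
\end{enumerate}

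\end{document}
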